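# A Trichotomy for Rational Verification with Fixed Goal Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

*Rational verification* asks which temporal properties hold in the Nash equilibria of a multiagent system. It is 2EXPTIME-complete for LTL goals, and cheaper kinds of goals have so far been identified one at a time. We classify all goals that are built from a fixed finite set Γ of ω-regular *patterns*. Arenas are explicit, strategies are pure and finite-state, and the number of players is part of the input.

Suppose that each goal instantiates a pattern of Γ, and that we seek an equilibrium that satisfies a GR(1) specification and makes prescribed players win and lose. We prove that this problem is in P, NP-complete or PSPACE-complete, and that the case can be computed from Γ. The border between the last two cases also separates polynomial from exponential strategy size, PSPACE from EXPTIME when goals are Boolean combinations of patterns, and NP from PSPACE when mean-payoff players and welfare thresholds are added.

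When no winners or losers are prescribed, we obtain a P/NP-hard dichotomy for every Γ, and a trichotomy when no pattern can be fulfilled by a finite prefix. In particular, rational verification is PSPACE-complete when every goal is a single response property **G**(p₁ → **F**p₂).

## 1 Introduction

Model checking asks whether the runs of a system satisfy a temporal formula. If the system consists of self-interested agents, many of its runs will never be played. Rational verification [2] therefore restricts the question to runs that arise in equilibrium. With goals in Linear Temporal Logic (LTL), this raises the complexity from PSPACE to 2EXPTIME.

Gutierrez, Najib, Perelli and Wooldridge [1] showed that much of this cost disappears when goals are restricted. For GR(1) goals and for mean-payoff goals, they obtained PSPACE, NP and fixed-parameter tractable bounds, depending on the specification. Their work raises a general question: *which goals make rational verification easy, and why?*

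We answer this question for goals built from fixed patterns. Temporal requirements are commonly written by taking a pattern, such as invariance, recurrence or response, and filling its placeholders with conditions on states [3]. We fix an arbitrary finite set Γ of ω-regular patterns and let the players instantiate them as they like. Five obstructions, each decidable from an automaton for the pattern, divide the sets Γ into *tame* and *wild* ones, and single out the *simple* sets among the tame. Table 1 gives the resulting complexities.

| Each player's goal | Specification | Γ simple | Γ tame, not simple | Γ wild | |
|---|---|---|---|---|---|
| one instance | GR(1) | in P | NP-complete | PSPACE-complete | Theorem 1 |
| Boolean combination of instances | LTL | PSPACE-complete | PSPACE-complete | EXPTIME-complete | Theorem 2 |
| one instance, or mean payoff | GR(1) and welfare threshold | NP-complete | NP-complete | PSPACE-complete | Theorem 3 |

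*Table 1. Complexity of E-Nash for fixed finite Γ, on explicit arenas with pure finite-state strategies. In every row, the query may name players who must win and players who must lose.*

Informally, a pattern is wild if it can store a bit that may be rewritten indefinitely, or if it or its negation can force two events to alternate in the long run. Either ability lets a game simulate a tape. The main work is to show that there is no other source of PSPACE-hardness. For tame patterns, every feasible query in the first row is met by an equilibrium of polynomial size.

The classification separates goals that look alike. The first row is in P for **GF**p₁ and NP-complete for **GF**p₁ → **GF**p₂. For the response pattern **G**(p₁ → **F**p₂), it is PSPACE-complete, even if no winners or losers are prescribed. This is so although a zero-sum game with one response goal is solvable in polynomial time, and finding a run that meets many such goals is in NP [10].

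Section 6 treats queries without prescribed winners or losers. There we separate polynomial from NP-hard for every Γ. The border between NP and PSPACE is left open for one family of sets, each containing a pattern that a finite prefix can fulfil.

**Related Work.** Ummels [4] showed that the constrained existence of Nash equilibria is in P for Büchi goals and NP-complete for co-Büchi goals. Bouyer, Brenguier, Markey and Ummels [5] treated many further objectives in concurrent games with unobserved actions. These include reachability, safety and conjunctions of Büchi conditions. Condurache et al. [6] did the same for rational synthesis, and Ummels and Wojtczak [8] treated mean payoffs. Our polynomial algorithm and NP-hardness proofs generalise constructions from this line of work.

When goal automata are part of the input, PSPACE-hardness appears in [5]. Bruyère et al. [7] prove PSPACE-completeness for turn-based games with a bounded number of ω-regular payoffs. These worst-case bounds do not say which goals are hard. For zero-sum games, Boolean combinations of Büchi conditions are PSPACE-complete [9], conjunctions of responses are EXPTIME-complete [10], and further LTL fragments are studied in [11]. We know of no earlier classification of equilibrium problems over all ω-regular patterns.

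The form of our result follows Schaefer [12]. Its closest algebraic relative is the intersection problem for finite monoids [13, 14], where alternation in the monoid B₂¹ is the source of PSPACE-hardness. Our *lock* is an infinite-word analogue of that idea. The gap between the varieties DO and DS left in [14] does not arise here, because a deviating player can inspect a residual in mid-play. We do not close that gap. The use of idempotents inside long blocks is borrowed from the delay theorem of semigroup theory [15].

## 2 Preliminaries

We use standard facts about ω-automata and games on graphs, for which see [16].

**Temporal logic.** LTL has its usual meaning. A GR(1) formula [17] has the form

$$(\mathbf{GF}\psi_1\wedge\dots\wedge\mathbf{GF}\psi_m)\to(\mathbf{GF}\theta_1\wedge\dots\wedge\mathbf{GF}\theta_{m'}),$$

where the $\psi_j$ and $\theta_j$ are Boolean combinations of atomic propositions.

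**Arenas.** An arena has finite sets $N$ of players and $\mathrm{St}$ of states, an initial state, and a labelling of states by atomic propositions. Player $i$ has a non-empty finite set $\mathrm{av}_i(s)$ of actions at state $s$. A *step* is a pair $(s,\vec a)$ with $\vec a\in\prod_i\mathrm{av}_i(s)$, and an explicit table gives the successor state of each step.

As in [5, 8], available actions depend on the state. Otherwise the number of players with a choice would be logarithmic in the size of the table. An arena is *turn-based* if at most one player has a choice at each state. A *path* is an infinite sequence of consecutive steps from the initial state, and a *lasso* is an ultimately periodic path.

**Patterns.** A *pattern* is an ω-regular language $L\subseteq\Sigma^\omega$, for which we fix any deterministic parity automaton. An *instance* of $L$ is a map $\ell:\mathrm{St}\to\Sigma$. A path with states $s_0s_1\cdots$ satisfies the instance if $\ell(s_0)\ell(s_1)\cdots\in L$. For an LTL formula, this amounts to replacing its variables by conditions on states. Throughout, Γ is a fixed finite non-empty set of patterns, and the degrees of polynomials may depend on Γ.

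**Nash equilibrium.** A game gives each player a goal. The players whose goals a path satisfies are its *winners* and receive payoff 1. The others are its *losers* and receive 0. As in [1], a strategy is a deterministic finite-state machine that reads action profiles and outputs available actions. A strategy profile is a Nash equilibrium if no player can raise their payoff by changing strategy alone.

**Definition 1 (E-Nash).** The input of E-Nash(Γ) is a game in which each goal is an instance of a pattern in Γ, a GR(1) formula $\varphi$, and sets $W,U\subseteq N$. A *solution* is an outcome of a Nash equilibrium that satisfies $\varphi$, is won by all players in $W$, and is lost by all players in $U$. The question is whether a solution exists. We write E-Nash₀(Γ) for the case $W=U=\emptyset$.

**Punishments.** In each round of the *punishment game* for $i$, the other players announce their actions and then $i$ chooses one. Player $i$ wins if the whole path, including the history played so far, satisfies $i$'s goal. A step $(s,\vec a)$, taken after some history, is *secure* for $i$ if $i$ loses the punishment game after $(s,(\vec a_{-i},a'))$ for every $a'\in\mathrm{av}_i(s)$. The following characterisation is standard; compare [1, Theorem 1].

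**Lemma 1.** *Let the goals be Boolean combinations of instances. A lasso is an equilibrium outcome if and only if all its steps are secure for all its losers. If the goals are single instances, security can be tested in polynomial time, and the equilibrium can be chosen of size polynomial in the game and the lasso.*

*Proof.* Punishment games are ω-regular, so they are determined with finite memory. An insecure step therefore gives a loser a profitable deviation. Conversely, if all steps are secure, the players follow the lasso and answer a deviation by a loser with a winning strategy in that loser's punishment game.

For a single instance, the product with its automaton is a parity game with boundedly many priorities. It is solvable in polynomial time, with positional strategies. The automata have bounded size, so unrolling the lasso a bounded number of times makes all their states functions of the position on it. This gives machines of polynomial size. ∎

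**Automata and semigroups.** Fix a pattern $L$. For $u\in\Sigma^+$, let $h(u)$ record, for each automaton state, the state reached on $u$ and the least priority seen. Then $h$ is a morphism into a finite semigroup.

The set $h(\Sigma)$ has an idempotent power, so $h(\Sigma^d)=h(\Sigma^{2d})$ for some $d\ge1$. Put $S=h(\Sigma^d)$. This is a semigroup, and it is unchanged if $d$ is replaced by a multiple. We use one $d$ for all of Γ, and one exponent $n$ such that $g^n$ is always idempotent.

A *residual* is a language $Lu=\{\alpha:u\alpha\in L\}$. It depends only on $h(u)$, so $S$ acts on residuals from the right. Put $Q=\{Lg:g\in S\}$.

An infinite sequence over $S$ *belongs* to a residual if a concatenation of words with these values does. This is independent of the words chosen and is invariant under regrouping the sequence. A *tail* is a sequence $g\,g'^{\,\omega}$. By ω-regularity, every non-empty Boolean combination of residuals contains a tail.

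## 3 Games with Pattern Goals

We first define the obstructions. We then study paths in their absence, derive the algorithms, and prove matching lower bounds.

### 3.1 Five obstructions

A *frame* is a pair $(q,e)$ with $q\in Q$, $e\in S$ idempotent, and $qe=q$. One may think of $e$ as idling, and of the elements of $eSe$ as events surrounded by idling.

**Definition 2.** A frame $(q,e)$ and elements $x,y\in eSe$ form

- a *latch* if $qx\ne q$;
- a *switch* if $qx\neq q$ and $qxy=q$.

If $qx=qy=q$, they form

- a *veto* if $x$ is idempotent, $e^\omega\in q$ and $x^\omega\notin q$;
- a *pair* if $x$ and $y$ are idempotent, $x^\omega,y^\omega\notin q$ and $(xy)^\omega\in q$;
- a *lock* if $(xy)^\omega\in q$, and no infinite word over the symbols $x,y$ with infinitely many factors $xx$ belongs to $q$.

A pattern is *monotone* if it has no latch and no veto, and *simple* if it also has no pair. It is *tame* if it has no switch and neither it nor its complement has a lock. A set Γ is monotone, simple or tame if all its members are. *Wild* means not tame.

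**Lemma 2.** *These properties are decidable, and simple patterns are tame.*

*Proof.* There are finitely many choices of $q,e,x,y$, and each condition is decided by tests on ω-regular languages.

Every switch is a latch. Suppose that $L$ has a lock, and put $f=(xy)^n$. Then the frame $(q,f)$ and the idempotent $(fxxf)^n$ give a veto.

Suppose that the complement has a lock, at the complement of $q$. Put $f=(xy)^n$ and $g=(yx)^n$. Then $f^\omega\notin q$, and $g^\omega=yf^\omega\notin q$. But $(fg)^\omega$ has infinitely many factors $xx$, so it belongs to $q$. Thus $f,g$ form a pair. ∎

**Examples.** We use the obvious automata.

1. **GF**p₁ is simple. It has one residual, and $g^\omega$ belongs to it exactly when p₁ occurs in $g$.
2. **GF**p₁ ∧ **GF**p₂ is monotone but has a pair, while **FG**p₁ and **GF**p₁ → **GF**p₂ have vetoes. All three are tame: they have one residual and cannot distinguish $(xy)^\omega$ from $(xxy)^\omega$.
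3. **F**p₁, **G**p₁ and p₁ **U** p₂ have latches but are tame. Their residuals change at most once, and when $qx=qy=q$, either all words over $x,y$ belong to $q$ or none does.
4. **G**(p₁ → **F**p₂) has a switch. Let $e$ consist of empty letters, let $x$ issue a request, and let $y$ answer it.
5. **FG**(p₁ → (¬p₃ **U** p₂)) has only one residual, but it has a lock. Let $x$ contain p₃ followed by p₁, and let $y$ contain p₂.

### 3.2 Blocks and loops

Let $k=d(1+\max|S|)$ and $c=\max|Q|$, with maxima taken over Γ. Let $M$ be the number of instances in the game.

A *block* is a sequence of $k$ consecutive steps. The *block graph* has an edge $B\to B'$ whenever $B'$ can follow $B$. It has polynomial size, and paths are its infinite walks from initial blocks. A *loop* is a non-empty closed walk, regarded as a sequence of edges. A *component* is a strongly connected subgraph with at least one edge, not necessarily maximal.

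Fix an instance, and write $h(B)$ for the value of the labels along $B$. Two of the prefixes of $B$ of lengths $d,2d,\dots,k$ have the same value. Let $l_B$ be the value of the shorter prefix and $r_B$ the value of the rest of $B$. Let $e_B$ be the idempotent power of the value of the factor between the ends of the two prefixes. Then

$$h(B)=l_Br_B,\qquad l_Be_B=l_B .$$

For a walk $P=B_0\cdots B_m$ from an initial block, define the *memory* of the instance after $P$ as

$$\langle P\rangle=L\,h(B_0\cdots B_{m-1})\,l_{B_m}.$$

The pair $(\langle P\rangle,e_{B_m})$ is a frame, and the residual after $P$ is $\langle P\rangle r_{B_m}$. Hence the memories after $P$ and the next edge determine both the next memories and the players for whom all steps of the next block are secure. We call the edge secure for those players.

For a loop $C$ at $B$ through the blocks $B,B_1,\dots,B_m,B$, put

$$[C]=e_Br_B\,h(B_1\cdots B_m)\,l_B\in e_BSe_B .$$

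If $P$ ends in $B$, the identities above give

$$\langle PC\rangle=\langle P\rangle[C],\qquad [CC']=[C][C'].$$

They also show that $PC_1C_2\cdots$ satisfies the instance if and only if $[C_1][C_2]\cdots\in\langle P\rangle$.

Let $P$ end in a component $H$. We call $H$ *steady* after $P$ if, for every instance, the memory after a continuation of $P$ inside $H$ depends only on its last block. In that case each edge of $H$ is secure for a fixed set of players.

Moreover, each loop $C$ of a steady component has a *verdict* for each instance: whether $PRC^\omega$ satisfies it, where $R$ is any walk inside $H$ leading to $C$. The verdict does not depend on $R$. It is therefore invariant under rotating $C$ and taking powers.

**Lemma 3.** *Suppose that no pattern in Γ has a switch.*

*(a) Along any path, each block occurs with at most $cM$ different vectors of memories.*

*(b) Every lasso can be written as $PC^\omega$ so that the component formed by the edges of $C$ is steady after $P$.*

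*Proof.* Consider three visits to one block, separated by loops $X$ and $Y$. If an instance has the same memory at the first and third visits, it has that memory at the second, since otherwise $[X],[Y]$ give a switch. So its memory at this block changes at most $c-1$ times. This proves (a).

For (b), replace $P$ by $PC^n$. The memories along the rest of the lasso are then periodic. By the first paragraph, they depend only on the current block. Memories are updated edge by edge, and the lasso uses every edge of the component. So the same function of the block describes all continuations inside the component. ∎

The next lemma is the key step. It shows that, for tame patterns, the verdict of a loop depends only on the set of edges it uses.

**Lemma 4.** *For every component $H$, one can compute in polynomial time a loop $D_H$ that uses all edges of $H$ and has the following properties whenever $H$ is steady.*

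*(a) Every loop of $H$ that contains $D_H$ as a factor has the same verdicts as $D_H$.*

*(b) Let $C$ be a loop of $H$ that uses all its edges, and consider an instance of $L$. If $L$ has no lock and $C$ has verdict true, then so does $D_H$. If the complement of $L$ has no lock and $C$ has verdict false, then so does $D_H$.*

*Proof.* Fix a block $B$ of $H$. For each instance, form the product of $H$ with its automaton, which reads the labels of each block entered. We build a walk from $B$ by treating each instance and each of its automaton states $p$ in turn. We extend the walk so that its run from $(B,p)$ enters a bottom strongly connected component of the product and then traverses all edges of that component. Each extension has polynomial length. Finally we return to $B$. The resulting loop is $D_H$. It uses all edges of $H$, because a bottom component projects onto $H$.

(a) Rotate the loop so that it starts with $D_H$, and reach $B$ by a fixed walk. The first copy of $D_H$ takes the run into a bottom component that does not depend on the rest of the loop. Every later copy traverses all edges of that component. So the priorities seen infinitely often are the same as for $D_H^\omega$.

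(b) By symmetry it suffices to prove the first claim. Call a loop of $H$ *good* if it uses all edges and has verdict true. We show by induction that every walk $Z$ in $H$ is a factor of a good loop. Taking $Z=D_H$ and applying (a) then finishes the proof.

Single edges are factors of $C$. Now let $Z$ be a factor of a good loop $F$, let $Z$ end at $B'$, and let $\eta$ be an edge of $H$ leaving $B'$. Choose a factor $X$ of $F^\omega$ that starts with $\eta$, contains $F$, and ends with $Z$. Choose a non-empty $Y$ such that $XY$ is a rotation of a power of $F$. Both $X$ and $Y$ are loops at $B'$.

Let $q$ be the memory at $B'$, and put $x=[X]$ and $y=[Y]$. Steadiness gives $qx=qy=q$. Since $F$ is good, $(xy)^\omega\in q$. As this is not a lock, some word over $x,y$ with infinitely many factors $xx$ belongs to $q$.

Such words form an ω-regular set, so we may choose one that is ultimately periodic. Its prefix fixes $q$ and can be dropped. Thus $z^\omega\in q$ for some finite word $z$ containing $xx$. Substituting $X,Y$ for $x,y$ in $z$ gives a good loop. This loop contains $XX$, and hence $Z\eta$. ∎

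### 3.3 Upper bounds

We start with the standard product construction, which needs no assumption on Γ.

**Proposition 1.** *Let the goals be Boolean combinations of instances, and let $\varphi$ be in LTL. Given an oracle for security, the existence of a solution can be decided in polynomial space. In particular, E-Nash(Γ) is in PSPACE.*

*Proof.* Guess which instances hold. This determines the winners, which we check against $W$ and $U$. Take the product of the arena, the automata of all instances, and a Büchi automaton for $\varphi$. Its vertices have descriptions of polynomial size.

Guess a lasso in this product one step at a time, using only steps that are secure for the losers. Along the cycle, record the least priority of each parity automaton and whether an accepting Büchi state occurs. Accept if such a state occurs and the priorities confirm the guess. Lemma 1 and Savitch's theorem give the claim. ∎

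**Proposition 2.** *Suppose that no pattern in Γ has a switch or a lock, and that Γ is tame or $U=\emptyset$. If an input of E-Nash(Γ) has a solution, it has one of polynomial length. Hence the problem is in NP.*

*Proof.* Write a solution as $PC^\omega$, with steady component $H$, by Lemma 3(b). Extend $P$ along the lasso to the base block of $D_H$, and consider $PD_H^\omega$.

This lasso visits the same states infinitely often, so it satisfies $\varphi$. By Lemma 4(b), all winners remain winners. If Γ is tame, all losers also remain losers. Every edge is traversed with memories with which the original solution traversed it, so it is secure for the losers. Thus $PD_H^\omega$ is a solution.

Now, as long as $P$ visits a block twice with the same vector of memories, delete the loop between the two visits. The remaining edges keep their memories, so the lasso remains a solution. By Lemma 3(a), the final $P$ visits each block at most $cM$ times.

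A lasso of polynomial length can be checked in polynomial time by Lemma 1. ∎

For monotone patterns, the guess can be replaced by pruning. Write $\mathrm{Lose}(C)$ for the players whose verdict on a loop $C$ is false.

> **Algorithm 1: E-Nash for monotone patterns.**
>
> For each initial block $B_0$ and each $o\in\{0,\dots,m\}$:
>
> 1. Let $E$ be the set of edges reachable from $B_0$. If $o\ge1$, remove those entering a block that contains a $\psi_o$-state.
> 2. Repeat until nothing changes. For each maximal component $H$ of $E$, delete
>    - the edges of $H$ that are insecure for some player in $\mathrm{Lose}(D_H)$, and
>    - the edges of $H$ that, for some $i\in U$, lie on no loop of $H$ lost by $i$.
> 3. Accept if some maximal component $H$ of $E$ satisfies all of the following:
>    - $W\cap\mathrm{Lose}(D_H)=\emptyset$;
>    - $o\geq1$, or $H$ contains a $\theta_j$-state for every $j$;
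>    - $B_0$, and some walk from $B_0$ to $H$ in the block graph, are secure for $\mathrm{Lose}(D_H)$.
>
> Reject if no iteration accepts.

**Proposition 3.** *If Γ is simple, or if Γ is monotone and $U=\emptyset$, Algorithm 1 decides E-Nash(Γ) in polynomial time.*

*Proof.* We first show that, once $B_0$ is fixed, memories depend only on the last block. Fix an instance and put $q_0=\langle B_0\rangle$ and $e_0=e_{B_0}$. Any two memories at a block $B$ have the form $q=q_0ge_B$ and $q'=q_0g'e_B$ with $g,g'\in S$. Since there is no latch,

$$qe_0=q_0(e_0ge_Be_0)=q_0,\qquad\text{and so}\qquad q=q(e_Be_0g'e_B)=q_0g'e_B=q'.$$

So every reachable component is steady, and the algorithm is well defined. Whether an edge lies on a loop lost by $i$ is an emptiness test in the product of $H$ with one parity automaton. Hence the running time is polynomial.

Correctness rests on two facts.

*(A) Every loop $C$ of $H$ satisfies $\mathrm{Lose}(D_H)\subseteq\mathrm{Lose}(C)$.* Suppose that $i$ wins $C$, and let $q$ be $i$'s memory at its base. Choose a loop $F$ of $H$ at that block which contains $D_H$. Put $f=[C]^n$ and $g=(f[F]f)^n$. Then $f^\omega\in q$. There is no veto at the frame $(q,f)$, so $g^\omega\in q$. Thus $i$ wins $C^nFC^n$, and so wins $D_H$ by Lemma 4(a).

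*(B) If Γ is simple and every edge of $H$ lies on a loop of $H$ lost by $i$, then $i$ loses $D_H$.* Suppose that two loops lost by $i$ share a block, and rotate them to loops $C,C'$ at that block. There is no pair, so $i$ also loses $C^nC'^n$. Since $H$ is strongly connected, repeated merging yields a loop that is lost by $i$ and uses all edges. Now apply Lemmas 2 and 4(b).

Suppose that the algorithm accepts. Follow the walk of step 3, move inside $H$ to the base of $D_H$, and repeat $D_H$. Since step 2 has terminated, every edge of $H$ is secure for $\mathrm{Lose}(D_H)$, and $U\subseteq \mathrm{Lose}(D_H)$ by (B). So this lasso is a solution.

Conversely, let $PC^\omega$ be a solution with first block $B_0$. If $C$ avoids some $\psi_j$, take $o=j$, and otherwise take $o=0$. As long as the edges of $C$ are in $E$, they lie in one maximal component. By (A), the first rule deletes none of them. Neither does the second, because all players in $U$ lose $C$. By (A) again, the final component containing $C$ passes step 3. ∎

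### 3.4 Lower bounds

All games below are turn-based and use a single pattern $L$. The symbols $q,e,x,y$ refer to the obstruction at hand.

We describe a game by a graph of *nodes*. The owner of a node picks its successor, and each instance *reads* an element of $S$ at each node. To obtain an arena, replace each node by a chain of $d$ states, labelled for each instance by a word with the required value.

At a first node, every instance reads an element taking $L$ to $q$. Elsewhere it reads $e$, unless we say otherwise. These occurrences of $e$ are absorbed by neighbouring occurrences of $x$ and $y$.

A *sink* is a chain of two nodes, the second with a self-loop, in which each instance reads a prescribed tail. An *exit* for player $i$ is a node at which $i$ either continues or moves to a sink. All other nodes belong to an additional player, the *driver*, whose labelling is constant and who is therefore indifferent.

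The specification is **GF** ok, where ok is false in the sinks of exits and, by default, true elsewhere. Exits are the only deviations open to players other than the driver. So a lasso that takes no exit is an equilibrium outcome exactly when no loser passes an exit at which they would win by leaving.

**Proposition 4.** *If a pattern in Γ has a latch or a veto, E-Nash₀(Γ) is NP-hard. If one has a pair, E-Nash(Γ) is NP-hard.*

*Proof.* *Latch.* Since $qx\ne q$, the residual $q$ is neither empty nor $\Sigma^\omega$. Choose tails $\alpha\notin q$ and $\beta\in q$ such that $\alpha\in qx$ or $\beta\notin qx$.

We reduce from Exact Cover by 3-Sets, on a universe of $3m$ elements. Each element is a player. The driver chooses $m$ of the given triples in succession, and an element reads $x$ at each chosen triple that contains it. Each element then has an exit with tail $\beta$. The play ends in a sink in which all elements read $\alpha$.

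If the triples form an exact cover, every element has residual $qx$. It then either wins, or would also lose by exiting. If they do not, some element is uncovered and has residual $q$. That element loses, and would win by exiting.

*Veto.* We reduce from SAT, following the co-Büchi construction of [4]. Each literal is a player. The driver cycles through the clauses forever and chooses a literal in each. When a literal is chosen, its negation reads $x$, and the literal itself has an exit with tail $e^\omega$.

Exiting always wins. On a path that takes no exit, a literal wins exactly when its negation is chosen finitely often. So in any solution, the literals chosen infinitely often are consistent and meet every clause. Conversely, always choosing literals from one satisfying assignment gives a solution.

*Pair.* We may assume that there is no veto, so $e^\omega\notin q$. Use the same cycle of clauses, without exits and with one player per variable. The player reads $x$ when its positive literal is chosen, and $y$ when its negative literal is chosen. It wins exactly when both happen infinitely often. Let $U$ consist of all these players. A solution then exists exactly when the formula is satisfiable. ∎

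For wild patterns we simulate a tape. A *program* is a finite graph with a start node and two terminal nodes, *accept* and *reject*. Each other node has a successor. Each non-terminal node carries an instruction skip, up($j$) or down($j$), where $j$ ranges over $m$ bits that are initially 0.

A walk from the start is *legal* if, for each $j$, the instructions up($j$) and down($j$) alternate, beginning with up($j$). We require that the program begins with up(1), down(1), …, up($m$), down($m$), and that every legal walk to *accept* leaves all bits at 0.

Deciding whether a legal walk reaches *accept* is PSPACE-hard. Indeed, a program can simulate a linear-space machine with a binary tape, keeping the control state and head position in the node. It tests a bit for 0 by up followed by down, and for 1 by down followed by up. It writes the input first and erases the tape last.

To each bit we attach two instances, called *tracks*:

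- track $j^+$ reads $x$ at up($j$) and $y$ at down($j$);
- track $j^-$ reads one initial $x$, and then reads $y$ at up($j$) and $x$ at down($j$).

The *guard* of up($j$) is $j^+$, and the guard of down($j$) is $j^-$.

Suppose that $x,y$ form a switch, and put $q_0=q$ and $q_1=qx$. Exchanging $(q_0,x)$ with $(q_1,y)$ if necessary, we can choose a tail $\beta\in q_1\setminus q_0$. After a legal walk that leaves bit $j$ at $b$, the tracks $j^+$ and $j^-$ have residuals $q_b$ and $q_{1-b}$. Hence:

**(S)** After a legal walk, an up or down instruction is illegal if and only if $\beta$ belongs to the residual of its guard.

Suppose instead that $x,y$ form a lock. Add an edge from *accept* to the start, so that the program runs in *rounds*. Then:

**(L)** Consider a path with infinitely many rounds. If all rounds are legal, all tracks are satisfied. If all tracks are satisfied, some round is legal.

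For the first claim, every track reads $(xy)^\omega$. For the second, neither $j^+$ nor $j^-$ sees $xx$ infinitely often, so up($j$) and down($j$) eventually alternate. Every round begins its use of bit $j$ with up($j$), so all sufficiently late rounds are legal.

A *good prefix* of $L$ is a word $u$ with $Lu=\Sigma^\omega$.

**Proposition 5.** *If Γ is wild, E-Nash(Γ) is PSPACE-hard. If a pattern in Γ has a lock, or has a switch and no good prefix, then E-Nash₀(Γ) is PSPACE-hard.*

*Proof.* The driver walks through the program, and ok holds only at *accept*.

*Switch.* Make both terminal nodes sinks. Neither $q_0$ nor $q_1$ equals $\Sigma^\omega$, because they are distinct and reachable from one another. For each track $t$ and each $q'\in Q\setminus\{\Sigma^\omega\}$, create a player $(t,q')$. This player reads what $t$ reads, and reads a tail outside $q'$ in the accepting sink. Immediately before each up or down instruction, every player of its guard has an exit with tail $\beta$. Let $U$ consist of the players $(j^+,q_0)$ and $(j^-,q_1)$.

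On a legal walk to *accept*, no exit is winning, by (S), and all players in $U$ lose. So the walk gives a solution. Conversely, a solution reaches *accept* and has a loser on every track. By (S), a first illegal instruction would offer one of these losers a winning exit. So the walk is legal.

If $L$ has no good prefix, we can take $U=\emptyset$. On any walk to *accept*, each track $t$ ends with some residual $q'\neq\Sigma^\omega$, and the player $(t,q')$ loses.

*Lock.* Make *reject* a sink and run the program in rounds, with one player per track. Give each of these players an initial exit with tail $(xy)^\omega$. This exit is winning, so in a solution all tracks are satisfied. By (L), a solution exists exactly when a legal walk reaches *accept*.

If the lock belongs to the complement of $L$, omit the exits and put all track players in $U$. ∎

Propositions 1–5 and Lemma 2 give the main result.

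**Theorem 1.** *For every fixed finite set Γ of ω-regular patterns, E-Nash(Γ) is*

1. *in P if Γ is simple;*
2. *NP-complete if Γ is tame but not simple;*
3. *PSPACE-complete if Γ is wild.*

*The case is computable from Γ, and the lower bounds hold for turn-based games.*

The border between tame and wild is also visible without any complexity assumption.

**Corollary 1.** *If Γ is tame, every positive input of E-Nash(Γ) is witnessed by strategies of polynomial size. If Γ is wild, there are positive inputs of size polynomial in $m$ for which every witnessing profile contains a machine with $2^{\Omega(m)}$ states.*

*Proof.* The first claim follows from Proposition 2 and Lemma 1. For the second, apply Proposition 5 to a program that counts to $2^m$ before accepting. In a solution nobody exits, so the outcome is generated by the arena and the driver's machine alone. If this machine has $K$ states, the first visit to *accept*, and each subsequent one, comes within $K|\mathrm{St}|$ steps. The outcome contains a legal walk to *accept*, so $K|\mathrm{St}|\ge2^m$. ∎

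## 4 Boolean Combinations of Patterns

We now let each goal be an arbitrary Boolean formula over instances, and let $\varphi$ be any LTL formula. For Γ = {**GF**p₁}, this includes all GR(1) goals, for which PSPACE-completeness was shown in [1, Corollary 1]. The next theorem determines how far that result extends.

**Theorem 2.** *Fix a finite set Γ of patterns. With Boolean combinations of instances as goals and LTL specifications, E-Nash is PSPACE-complete if Γ is tame, and EXPTIME-complete if Γ is wild. The lower bounds hold for turn-based games with at most two players and $W=U=\emptyset$.*

*Proof.* PSPACE-hardness follows from LTL model checking [18], with one indifferent player. For the upper bounds, Proposition 1 reduces the task to solving punishment games.

*Upper bound for arbitrary Γ.* The product of the punishment game with all $M$ automata has exponential size. Its objective is a Muller condition on $O(M)$ colours, one per instance and priority. Latest appearance records turn it into a parity game of exponential size with $O(M)$ priorities. This game is solvable in exponential time.

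*Upper bound for tame Γ.* Summarise a history by a *position*, consisting of:

- the current state and the steps since the last complete block;
- the last two complete blocks, where they exist;
- the memories of all instances;
- the announced actions, if a reply is pending.

Positions can be updated in polynomial time, and the search in Proposition 1 can carry them along. We play the punishment game on the graph of reachable positions.

Apart from the memories, a position has polynomially many possible values. By Lemma 3(a), each play therefore visits only polynomially many distinct positions. A single play can visit all positions in a chain of strongly connected components. So every such chain has polynomial total size.

For an ultimately periodic play, the positions visited infinitely often determine a component $H$ of the block graph and its memories. By Lemmas 3(b) and 4(b), the verdicts of the play are those of $D_H$. This defines a Muller condition on positions that can be evaluated in polynomial time. It agrees with the true objective on ultimately periodic plays. Both are ω-regular, so they agree on all plays.

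To solve the game from a position, compute its strongly connected component by reachability tests in polynomial space. Recursively solve each successor outside the component, and replace it by a winning or losing sink. The remaining Muller game has polynomial size, and McNaughton's algorithm solves it in polynomial space (see [9]). The recursion has polynomial depth, so the whole procedure uses polynomial space.

*Lower bound for wild Γ.* We use programs whose nodes are divided between Prover and Refuter. We require that successors of Refuter's nodes carry skip, that every legal walk not at a terminal node extends legally, and that no infinite walk is legal. Deciding whether Prover can force a legal walk to *accept* is EXPTIME-hard. This follows by applying the earlier simulation to a clocked alternating linear-space machine [19]. If Prover cannot, backward induction gives Refuter a *spoiling* strategy, against which every walk becomes illegal or reaches *reject*.

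Refuter's goal is a tautology. At the beginning, Prover may move to a sink labelled quit, in which her goal will be false. The specification is **F** quit. By Lemma 1, a solution exists exactly when Prover cannot enforce her goal. As EXPTIME is closed under complement, it suffices to give her a goal that she can enforce exactly when she wins the program.

Suppose that there is a switch. Make both terminal nodes sinks. Immediately before each instruction with guard $t$, give Refuter an exit to a sink $\sigma_t$ in which $t$ reads $\beta$. For each sink $\sigma$, add an instance $f_\sigma$ that reads $x\beta$ in $\sigma$ and $\beta$ in every other sink. On paths that reach a sink, $f_\sigma$ holds exactly when that sink is $\sigma$. Prover's goal is

$$f_{\mathit{accept}}\vee\bigvee_t\,(f_{\sigma_t}\wedge\neg t).$$

If she wins the program, her strategy leads to *accept* or to an exit before a legal instruction. By (S), her goal holds in both cases. Otherwise, Refuter follows his spoiling strategy and exits just before the first illegal instruction, if there is one. Her goal then fails.

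Suppose that there is a lock. Since instances may be negated, we may assume that it is a lock of $L$. Run the program in rounds, with *reject* as a sink. Add an instance $f$ that, after the first node, reads $xxy$ at *accept* and $xy$ everywhere else. Then $f$ fails exactly when there are infinitely many rounds. Prover's goal is

$$\neg f\wedge\bigwedge_t t .$$

If she wins the program, she does so in every round, and her goal holds by (L). Otherwise, Refuter restarts his spoiling strategy in every round. No completed round is legal, so her goal fails by (L). ∎

## 5 Mean-Payoff Games and Social Welfare

In a *mixed game*, each player has either an instance of a pattern in Γ or a weight function $w_i:\mathrm{St}\to\mathbb Z$, written in binary. In the second case, the payoff of a lasso is the average weight on its cycle. The sets $W$ and $U$ contain only players of the first kind.

A query may also impose a rational lower or upper bound on social welfare. This is either *utilitarian* welfare, the sum of the payoffs, or *egalitarian* welfare, their minimum.

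For a mean-payoff player $i$, let $\mathrm{pun}_i(s)$ be the value of the punishment game from $s$. Optimal positional strategies certify these values in polynomial time [20]. A step is *$z$-secure* for $i$ if every action of $i$, with the other actions unchanged, leads to a state of value at most $z$.

By [8] and [1, Theorem 4], the other players can deter $i$ from leaving a lasso exactly when there is a value $z_i\in\{\mathrm{pun}_i(s):s\in\mathrm{St}\}$ such that all steps are $z_i$-secure and $i$'s payoff is at least $z_i$. Actions are observed, so different deviators are punished independently. This condition and that of Lemma 1 therefore together characterise the equilibrium outcomes of mixed games.

**Theorem 3.** *Fix a finite set Γ of patterns. For mixed games with GR(1) specifications and prescribed winners and losers, E-Nash is NP-complete if Γ is tame, and PSPACE-complete if Γ is wild. This holds with or without a welfare threshold.*

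*Proof.* PSPACE-hardness is Proposition 5. NP-hardness is due to [8]. It also follows from the veto construction, by giving a literal weight −1 where it read $x$ and weight 0 elsewhere.

For the upper bounds, guess the winners and the values $z_i$. For an upper bound on egalitarian welfare, also guess a player whose payoff meets it. After clearing denominators, every remaining numerical requirement says that some integer weight function has a non-negative sum on the cycle. There are polynomially many such functions, with weights of polynomial bit length.

*Tame Γ.* Write a solution as $PC^\omega$, with steady component $H$, and shorten $P$ as in Proposition 2. This preserves all payoffs and $z_i$-security.

The algorithm guesses $P$ and $H$, and checks steadiness by propagating memories along the edges. It checks the winners, security and $\varphi$ using $D_H$. It then solves a linear program with a variable $f_\eta\geq1$ for each edge $\eta$ of $H$. The constraints are flow conservation and the non-negativity of each weighted sum.

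The edge counts of $C$ satisfy this program. Conversely, a rational solution can be scaled to an integer one. Since $H$ is strongly connected, Euler's theorem turns it into a single loop that uses all edges of $H$. By Lemma 4(b), this loop has the verdicts of $D_H$, so it gives a solution.

*Arbitrary Γ.* Use the product graph of Proposition 1, restricted to steps that are $z_i$-secure for every mean-payoff player $i$. Let $V$ be its number of vertices. We claim that a cycle of exponential length suffices.

From a suitable cycle, remove simple cycles as long as the set of visited vertices stays the same. This leaves a cycle of length $O(V^2)$. The removed cycles have exponentially bounded weight vectors, so there are only exponentially many distinct vectors. With slack variables, their multiplicities solve an integer system with polynomially many rows, exponentially many columns, and exponentially bounded coefficients.

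By [21], a system of $\mu$ equations in $\nu$ variables, with integer data bounded by $a$, that has a non-negative integer solution has one with entries at most $\nu(\mu a)^{2\mu+1}$. In our case this bound is exponential. Reinserting cycles with these multiplicities proves the claim, since the acceptance conditions depend only on the vertices visited.

The search of Proposition 1 can therefore keep a step counter and all weight sums in polynomial space. ∎

## 6 Other Rational Verification Problems

The problem A-Nash asks whether *all* equilibria have a given property. Complementing Theorem 1 classifies it for properties of the form "if $\varphi$ holds and all players in $W$ win, then some player in $U$ wins". The three cases become P, coNP-complete and PSPACE-complete.

If the query consists only of a GR(1) formula, nobody can be required to lose. Pairs and locks of the complement then cease to matter. Propositions 1–5 give the following.

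**Theorem 4.** *Fix a finite set Γ of patterns.*

1. *E-Nash₀(Γ) is in P if Γ is monotone, and is NP-hard otherwise.*
2. *It is in NP if no pattern in Γ has a switch or a lock.*
3. *It is PSPACE-complete if some pattern in Γ has a lock, or has a switch and no good prefix.*

*In particular, if no pattern in Γ has both a switch and a good prefix, then E-Nash₀(Γ) is in P, NP-complete or PSPACE-complete.*

The response pattern has a switch. It has no good prefix, because a further request can always go unanswered.

**Corollary 2.** *Consider turn-based games in which every goal is a single instance of* **G**(p₁ → **F**p₂). *Deciding whether some Nash equilibrium satisfies* **GF** ok *is PSPACE-complete.*

Theorem 4 leaves one case unsettled: Γ has switches but no locks, and every pattern with a switch has a good prefix. There we know only that E-Nash₀(Γ) is NP-hard and in PSPACE. The difficulty is that an illegal instruction may satisfy the guards for good, which removes their reason to deviate.

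## 7 Concluding Remarks

**Reactive systems.** For goals built from fixed patterns, the complexity of rational verification with prescribed winners and losers can be computed from the patterns before any game is given. The tractability of GR(1) found in [1] extends to every tame pattern, in the sense that Boolean combinations remain in PSPACE. Unless PSPACE = EXPTIME, it extends to no other.

**Mean payoffs and welfare.** Quantitative players and welfare thresholds remove the polynomial case, but they do not move the border between NP and PSPACE. Lemma 4 explains why: a tame goal sees only which edges a loop uses, so their frequencies can be chosen by linear programming.

**Future Work.** The remaining case of Theorem 4 is open. It would also be useful to classify the bare existence of equilibria, and to treat subgame-perfect equilibria. Finally, the degrees of our polynomials depend on Γ through the block length $k$, and we have not tried to minimise them.

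## References

1. J. Gutierrez, M. Najib, G. Perelli, M. Wooldridge. On the complexity of rational verification. arXiv:2207.02637, 2022.
2. M. Wooldridge, J. Gutierrez, P. Harrenstein, E. Marchioni, G. Perelli, A. Toumi. Rational verification: from model checking to equilibrium checking. AAAI, 2016.
3. M. Dwyer, G. Avrunin, J. Corbett. Patterns in property specifications for finite-state verification. ICSE, 1999.
4. M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. FoSSaCS, 2008.
5. P. Bouyer, R. Brenguier, N. Markey, M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.
6. R. Condurache, E. Filiot, R. Gentilini, J.-F. Raskin. The complexity of rational synthesis. ICALP, 2016.
7. V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.
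8. M. Ummels, D. Wojtczak. The complexity of Nash equilibria in limit-average games. CONCUR, 2011.
9. P. Hunter, A. Dawar. Complexity bounds for regular games. MFCS, 2005.
10. K. Chatterjee, T. Henzinger, F. Horn. The complexity of request-response games. LATA, 2011.
11. R. Alur, S. La Torre. Deterministic generators and games for LTL fragments. *ACM Transactions on Computational Logic* 5(1), 2004.
12. T. Schaefer. The complexity of satisfiability problems. STOC, 1978.
13. M. Beaudry, P. McKenzie, D. Thérien. The membership problem in aperiodic transformation monoids. *Journal of the ACM* 39(3), 1992.
14. L. Fleischer, M. Kufleitner. The intersection problem for finite monoids. STACS, 2018.
15. B. Tilson. Categories as algebra: an essential ingredient in the theory of monoids. *Journal of Pure and Applied Algebra* 48, 1987.
16. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games.* LNCS 2500, 2002.
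17. R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, Y. Sa'ar. Synthesis of Reactive(1) designs. *Journal of Computer and System Sciences* 78(3), 2012.
18. A. Sistla, E. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM* 32(3), 1985.
19. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM* 28(1), 1981.
20. U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
21. C. Papadimitriou. On the complexity of integer programming. *Journal of the ACM* 28(4), 1981.
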